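# On the Hardness, under LPN, of Learning Nominal Automata with Polyadic Binders from Least Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Tuosto adapted Angluin's algorithm to nominal automata with binders, and asked how a teacher should select counterexamples so that learning is fast. We study this question for deterministic automata whose binders allocate several names at once, and whose transitions may permute the names of a binder.

Our teachers return the least counterexample in a fixed order, compute it in polynomial time, and break ties from left to right. They may prefer short words, or words with few or many fresh names. Assuming that learning parity with inverse-polynomial noise (LPN) is hard, we prove that no such teacher makes binders of arity three learnable in polynomial time, even with membership and prefix queries. Without those queries, arity two is already hard. The obstacle is purely computational, since linearly many equivalence queries always suffice. For the length-lexicographic order, the lower bound carries over to deterministic orbit-finite automata.

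## 1 Introduction

This paper studies how much a good choice of counterexamples can help a learner of nominal automata. Xiao and Tuosto [23] model the allocation and release of resources by binders, and give an algorithm, nL\*, that learns the resulting automata. They single out the selection of counterexamples as a key factor. They consider strategies based on size and on the number of fresh names, and suggest looking for better ones.

Their binders allocate one name, which never leaves its register. Their automata are therefore finite automata over register numbers, and can be learned in polynomial time from any teacher. The question has larger consequences once names can move between registers, as they do in general nominal automata. There the known algorithms are exponential in the number of registers, and one may hope that well-chosen counterexamples remove the exponential.

We show, under a standard cryptographic assumption, that they do not for any efficient strategy with left-to-right tie-breaking. It is enough to let a binder allocate three names that the automaton may permute.

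**Nominal languages and learning.** Automata with binders are due to Kurz, Suzuki and Tuosto [18], and orbit-finite automata to Bojańczyk, Klin and Lasota [7]. Angluin's algorithm [2] was extended to the latter in [20]. The later query bounds of Zhou [24] and Fujinami [12] remain exponential in the number of registers. Polynomial bounds are known in terms of a finite automaton for the α-closure of the target over a finite set of names [11]. They are also known for a globally fixed permutation policy, with an additional kind of query [4].

For finite automata, the choice of counterexamples matters a great deal. Learning from arbitrary counterexamples alone is cryptographically hard [17]. Length-lexicographically least counterexamples give a polynomial-time learner without any membership queries [16, 6]. Least counterexamples are also used for large alphabets [19], and prefix queries are studied in [9].

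Angluin and Kharitonov [3] prove hardness in the presence of membership queries by protecting the target with signatures. Their method relies on controlling which examples the learner sees. With least counterexamples there is no such control: the learner can walk through the language in order, and one answer can confirm a hypothesis on exponentially many words. We know of no earlier superpolynomial lower bound for nominal automata with such a teacher.

**Main contributions.** The main result is Theorem 3, which assumes LPN and covers every efficient strategy with left-to-right tie-breaking. For the length-lexicographic strategy it gives the following picture.

| Arity of binders | Least counterexamples only | With membership and prefix queries |
|---|---|---|
| 1 | polynomial (known) | polynomial (known) |
| 2 | **hard under LPN** | open |
| 3 or more | **hard under LPN** | **hard under LPN** |

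The lower bounds hold even if the learner is told the whole target except for the permutation on one transition. Corollary 1 treats orbit-finite automata. Two simpler results locate the difficulty: the natural strategies are efficient for the teacher (Theorem 1), and they give the learner enough information in linearly many queries (Theorem 2).

The proof borrows several ideas from cryptography. It uses a syndrome generator in the style of Fischer and Stern [10], the tree of Goldreich, Goldwasser and Micali [14], and the puncturing of that tree (see [8]). Our *locks* resemble the wire labels of garbled circuits [5]. The new step is to carry these out by permuting names, in such a way that least counterexamples release each secret only after it has ceased to be useful.

## 2 Background

### 2.1 Nominal Languages

Fix a finite alphabet $\Sigma$ containing a letter $\#$. As in [23], bound names are written as positive numbers, in the order of the binders currently open. This removes α-conversion.

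**Definition 1 (Nominal words).** The *symbols* are the letters of $\Sigma$, the names $1,2,\dots$, the openings $\langle\!\langle_j$ of *arity* $j\ge1$, and the closing $\rangle\!\rangle$. A *type* $\tau$ is a finite sequence of arities, with sum $\|\tau\|$.

The empty word is *legal* and has the empty type. If $u$ is legal of type $\tau$, then the following words are legal:

- $u\alpha$, of type $\tau$, for $\alpha\in\Sigma\cup\{1,\dots,\|\tau\|\}$;
- $u\langle\!\langle_j$, of type $\tau j$;
- $u\rangle\!\rangle$, of type $\tau'$, provided $\tau=\tau'j$.

A *nominal word* is a legal word of empty type. Its *depth* is the largest $\|\tau\|$ over the types of its prefixes.

A type $\tau$ cuts $\{1,\dots,\|\tau\|\}$ into consecutive blocks, one for each open binder. Let $\Gamma_\tau$ be the group of permutations that preserve every block.

**Definition 2 (Nominal automata).** An *automaton* is a tuple $\langle Q,q_0,F,\delta\rangle$ with $Q$ finite. Every state has a type, which is empty for $q_0$ and for final states. The partial function $\delta$ takes a state $q$ and a symbol allowed after the type of $q$. It returns a state $q'$ of the resulting type $\tau'$ and a permutation $\pi\in\Gamma_{\tau'}$.

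A *configuration* of type $\tau$ is a pair $(q,\sigma)$ with $q$ of type $\tau$ and $\sigma\in\Gamma_\tau$. Register $i$ holds the name $\sigma(i)$. To read a symbol $\alpha$, put $\alpha'=\sigma^{-1}(\alpha)$ if $\alpha$ is a name, and $\alpha'=\alpha$ otherwise. If $\delta(q,\alpha')=(q',\pi)$, the next configuration is $(q',\hat\sigma\circ\pi)$. Here $\hat\sigma$ is $\sigma$, extended by the identity after an opening and restricted after a closing.

The *language* of the automaton consists of the words leading from $q_0$ to a final state. Its *arity* is the largest arity that it uses. Its *size* is the length of its binary description, with all registers and permutations listed in full.

For arity one all groups $\Gamma_\tau$ are trivial, and we recover the deterministic automata of [23] on closed words. Permutations add only succinctness, since there are finitely many configurations.

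### 2.2 Angluin's Teacher

The teacher knows a target language $L$ and answers the queries of [23].

- A *membership query* is a legal word $u$. The answer is "1" if $u\in L$. Otherwise it is "P" if $u$ is a prefix of a word of $L$, and "0" if not. Thus membership queries include prefix queries.
- An *equivalence query* is an automaton of any size and arity. The answer is "yes" if its language is $L$. Otherwise it is a word in the symmetric difference of the two languages.

A *learner* is a randomised algorithm that receives a bound $s$ on the size of the target. It *learns arity $r$ in time $T(s)$* if, for every target of arity at most $r$ and size at most $s$, it obtains "yes" within $T(s)$ steps with probability at least $1/2$.

### 2.3 Learning Parity with Noise

Fix a rational $\theta\in(0,1)$ and put $\rho=1/\lceil n^\theta\rceil$. Choose $A\in\mathbb F_2^{2n\times n}$, $v\in\mathbb F_2^n$ and $U\in\mathbb F_2^{2n}$ uniformly. Let $e\in\mathbb F_2^{2n}$ have independent entries, each equal to 1 with probability $\rho$. Write $\mathrm{adv}_n(t)$ for the largest advantage of a circuit of size $t$ in distinguishing $(A,Av+e)$ from $(A,U)$.

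**LPN assumption.** For some $\theta$, the function $\mathrm{adv}_n(n^c)$ is $n^{-\omega(1)}$ for every constant $c$.

The *subexponential* version says that, for some $\theta$ and some $\gamma>0$, we have $\mathrm{adv}_n(2^{n^\gamma})\le2^{-n^\gamma}$ for all large $n$. The noise rate with $\theta=1/2$ is the one used by Alekhnovich [1]. Any one value of $\theta$ will do here.

## 3 Nominal Learning from Least Counterexamples

### 3.1 Preliminaries

**Definition 3 (Strategies).** A *strategy* is a linear order $\prec$ on nominal words in which every nonempty set of bounded depth has a least element. A teacher *follows* it by always returning the least counterexample. The strategy is *efficient* if this answer can be computed from the two automata in polynomial time.

A word is *plain* if it has the form $OuC$, where $O$ consists of openings, $u$ of pairwise distinct names, and $C$ of the matching closings. Two plain words are *alike* if they have the same $O$ and the same length. Such words cannot be told apart by length, by depth, or by the number of names allocated or used.

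**Definition 4 (Sequential strategies).** A strategy is *sequential* if, whenever $v\prec v'\prec v''$ are alike plain words, every common prefix of $v$ and $v''$ is a prefix of $v'$.

This is what we mean by left-to-right tie-breaking. The preferred next name may depend on the whole prefix. No condition is placed on words that are not alike.

### 3.2 Computing counterexamples

The next proof adapts the group-theoretic equivalence test of Murawski, Ramsay and Tzevelekos [21].

**Theorem 1.** *The following strategies are sequential and efficient. In each of them, remaining ties are broken lexicographically.*

1. *Compare by length. This is the length-lexicographic strategy.*
2. *Compare by length, then by increasing or by decreasing number of allocated names.*
3. *Compare by increasing or by decreasing depth, then by length.*

*Proof.* On alike words each strategy is the lexicographic order, so it is sequential.

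Take the disjoint union of the two automata. Add a rejecting state for each type that occurs, and direct to these states all missing transitions into such types. Symbols leading to other types are rejected everywhere and can be ignored. Let $Q$ be the resulting set of states, and $k$ the largest number of registers.

For configurations $c,c'$ of the same type, let $d(c,c')\le\infty$ be the length of a shortest word accepted from exactly one of them. The group $\Gamma_\tau$ acts by $\pi(q,\sigma)=(q,\pi\sigma)$. Renaming the input shows that $d$ is invariant under this action. Also
$$d(c,c'')\ge\min\bigl(d(c,c'),d(c',c'')\bigr).$$
Call the least invariant equivalence relation containing a set of pairs its *closure*. Then no pair in the closure has a smaller value of $d$ than all the pairs of the set.

To compute $D=d(c,c')$, explore pairs breadth first, with $(c,c')$ at stage 0. Discard a pair if it lies in the closure of the pairs kept so far. Otherwise, if exactly one component is final, output the stage. Otherwise keep the pair, and put its successors under all symbols into the next stage. Output $\infty$ if no pairs remain.

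A pair at stage $j$ has value at least $D-j$, so the output is at least $D$. Suppose that $D$ is finite and that some pair at stage $i<D$ has value $D-i$. Whether or not this pair is discarded, some kept pair at a stage $j\le i$ has value at most $D-i$. This forces $j=i$ and value exactly $D-i$. One of its successors then has value $D-i-1$. By induction, stage $D$ contains a pair of value 0. It is not discarded, because kept pairs have positive values. So the output is $D$.

For the running time, regard a kept pair $((q,\sigma),(q',\sigma'))$ as an edge from $q$ to $q'$ labelled $\sigma^{-1}\sigma'$. Give the reverse edge the inverse label. A pair is in the closure exactly when its label is the product along some walk between its states.

The products along closed walks at $q$ form a permutation group, whose generators can be read off a spanning tree. Testing closure thus reduces to membership in a permutation group given by generators, which takes polynomial time [13]. Every kept pair either joins two components or at least doubles the group at some state. Hence at most $|Q|(1+\log_2k!)$ pairs are kept, and a finite $D$ is at most this number.

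For strategy 1, repeatedly choose the least symbol that decreases $d$ by one. For the other strategies, first use a counter to restrict both automata to a given depth or a given number of allocated names. Only polynomially many values need to be tried. ∎

**Remark.** Breaking ties from right to left makes the teacher's task NP-hard, already for arity two. Given a 3-CNF formula, bind a pair of names for every two occurrences of the same variable. For each clause, let the automaton read truth values for its three occurrences, coded by an extra pair of names, and refuse values that falsify the clause. It swaps each pair once for each of its two occurrences that is set to true. Finally it reads the first register of each of these pairs. It can read the smaller name of every pair exactly when the formula is satisfiable.

### 3.3 Counting queries

The next result is an instance of the halving argument. See [15] for related links between queries and time.

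**Theorem 2.** *With a teacher following any strategy, a target of size at most $s$ can be learned with at most $s+1$ equivalence queries and no membership queries. If the strategy is efficient and $\mathrm P=\mathrm{NP}$, it can be learned in polynomial time.*

*Proof.* Put $L<L'$ if the least word of $L\triangle L'$ lies in $L'$. This linearly orders the languages of automata of size at most $s$, of which there are fewer than $2^{s+1}$. A least counterexample tells the learner whether the target is below or above the hypothesis. Binary search gives the first claim.

For an efficient strategy, this order is decidable in polynomial time. So is membership in the set of descriptions lying strictly between the current bounds. The size of such a set can be approximated within a factor $1.1$ in polynomial time with a $\Sigma_2^p$ oracle [22]. If $\mathrm P=\mathrm{NP}$, the learner can therefore find in polynomial time a remaining description with at most three quarters of the remaining descriptions strictly on either side. Then $O(s)$ rounds suffice. ∎

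**Remark.** For arity one, the target is a finite automaton over $\Sigma\cup\{\langle\!\langle_1,\rangle\!\rangle,1,\dots,s\}$. Such automata are learnable in polynomial time from length-lexicographically least counterexamples [16, 6]. To run that learner here, restrict each hypothesis to nominal words of depth at most $s$ before submitting it. Pass on the smaller of the teacher's counterexample and the least word removed by the restriction.

## 4 The Lower Bound

Fix an efficient sequential strategy $\prec$. With $\theta$ and $\rho$ as in Section 2.3, put
$$\lambda=\lceil n^{\theta/3}\rceil,\qquad R=\lceil4n\rho\rceil,\qquad g=R\lambda .$$
Then $6g\lambda=O(n^{1-\theta/3})$. We take $n$ large enough that $6g\lambda\le n$.

### 4.1 An additive generator

An *additive program* is a layered graph with one start vertex and $g$ layers of edges. Each vertex outside the last layer has a 0-edge and a 1-edge, and each edge carries a vector of $\mathbb F_2^n$. On input $z\in\{0,1\}^g$, its output $G(z)$ is the sum of the vectors along the path $z$.

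**Lemma 1.** *From $A$ one can compute in polynomial time an additive program $G$ with the following property. For uniform $z\in\{0,1\}^g$ and $Y\in\mathbb F_2^n$, a circuit of size $t$ distinguishes $(A,G(z))$ from $(A,Y)$ with advantage at most*
$$\mathrm{adv}_n(t+n^{O(1)})+\eta,\qquad\text{where }\ \eta=R(2n+1)2^{-\lambda}+\exp(-2n\rho/3).$$

*Proof.* Compute $H\in\mathbb F_2^{n\times2n}$ of rank $n$ with $HA=0$. Multiplication by $H$ sends $Av+e$ to $He$, and sends a uniform vector to a uniform vector. It therefore suffices to make $G(z)$ lie within statistical distance $\eta$ of $He$.

List the positions of the ones of $e$ in increasing order. Begin the list with 0, and continue it with $2n+1$ for ever. This list is a Markov chain with rational transition probabilities. The program simulates $R$ steps of the chain.

In one step it reads $\lambda$ bits as an integer in $[0,2^\lambda)$, most significant bit first. This range is cut into at most $2n+1$ intervals, one for each possible next position. The length of each interval is within 1 of $2^\lambda$ times the probability of that position. After any number of bits, either the interval is determined, or the bits read are a prefix of an endpoint. Hence $O(n^2)$ vertices per layer suffice.

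If a step selects a position $i\le2n$, its last edge carries column $i$ of $H$. All other edges carry zero.

Rounding costs at most $(2n+1)2^{-\lambda}$ per step. With exact probabilities, the output is $He$ unless $e$ has more than $R$ ones. By the Chernoff bound, this has probability at most $\exp(-2n\rho/3)$. ∎

### 4.2 From locks to nominal automata

From now on, the registers of each binder are numbered locally from 0.

**Definition 5 (Locks).** A *lock* consists of a binder for two *heads* $\mathsf h_0,\mathsf h_1$, and of $\lambda$ binders for triples $\mathsf a_j,\mathsf b_j,\mathsf c_j$. Initially the names lie in the registers in the order shown. A *setting* consists of vectors $p,p'\in\{0,1\}^\lambda$ and a *hidden bit* $\beta$. It is installed in three passes.

1. For each $j$ with $p_j=1$, swap registers 0 and 2 of triple $j$.
2. For each $j$ with $p'_j=1$, swap registers 1 and 2 of triple $j$.
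3. If $\beta=1$, swap registers 0 and 1 of the heads and of every triple.

For $y\in\{0,1\}$, the *key* $K_y$ is the head $\mathsf h_y$ followed by the contents of register $y$ of the triples $1,\dots,\lambda$, taken after pass 2.

An automaton *opens* the lock by reading a head, noting the number $z$ of its register, and then requiring the contents of register $z$ of each triple in turn.

**Lemma 2.** *Exactly the two keys open the lock, and on $K_y$ the automaton sees $z=y\oplus\beta$. The keys do not depend on $\beta$. For uniform $p,p'$ and either $y$, the probability of guessing $K_{1-y}$ from $K_y$ is at most $(3/4)^\lambda$.*

*Proof.* Pass 3 moves $K_y$ to the registers numbered $y\oplus\beta$. This gives the first two claims. The entries of the keys in triple $j$ are as follows.

| $p_jp'_j$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $K_0$ | $\mathsf a_j$ | $\mathsf a_j$ | $\mathsf c_j$ | $\mathsf c_j$ |
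| $K_1$ | $\mathsf b_j$ | $\mathsf c_j$ | $\mathsf b_j$ | $\mathsf a_j$ |

The best guess of the lower entry from the upper one succeeds with probability $1/2$. The best guess of the upper entry from the lower one succeeds with probability $3/4$. Different triples are independent. ∎

Our target has $\lambda$ *levels*. Level $i$ has two *doors*, each consisting of $3g$ locks. It also has a binder for two door names $\mathsf d_{i,0},\mathsf d_{i,1}$, which are never permuted. A setting of a whole level consists of three vectors, one for each pass, of lengths $6g\lambda$, $6g\lambda$ and $6g$.

For $z=(z^1,z^2,z^3)\in(\{0,1\}^g)^3$, let $N(z)$ be the level setting obtained by truncating $G(z^1),G(z^2),G(z^3)$ to these lengths.

**Definition 6 (The target).** For a level setting $S$, the *main part* of the automaton $M(A,S)$ works as follows.

1. It reads a fixed word $O$ that opens all the binders. The permutation on the last of these transitions installs $S$ on level 1.
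2. For $i=1,\dots,\lambda$, it reads a door name of level $i$ and opens the $3g$ locks of that door in order. It thereby sees bits $z=(z^1,z^2,z^3)$.
3. While it sees the bits of $z^m$, it follows the path $z^m$ in the additive program. If $i<\lambda$, then at the end of each key it performs, on level $i+1$, those swaps of pass $m$ that the vector on the current edge indicates.
4. It reads the closings $C$ and accepts.

The swaps of one pass are commuting involutions. So when level $i$ has been read, level $i+1$ has the setting $N(z)$. A state records only its position in the word, the current door, the current bit and a vertex of the program. The words accepted by the main part are plain and alike.

We add a padding to deal with the answer "P". Call a legal word *conforming* if the type of each of its prefixes is a prefix of the type of $O$. Let $\mathit{Pad}$ be the set of conforming nominal words that contain $\#$. For each prefix of the type of $O$, add two states, which record whether $\#$ has occurred. Direct to these states all conforming transitions not specified above, so that the words of $\mathit{Pad}$ are accepted as well.

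The resulting automaton $M(A,S)$ has arity three and size at most a fixed polynomial $s(n)$. Write $L$ for its language. Every conforming word extends to a word of $\mathit{Pad}$, and all words of $L$ are conforming. Consequently,
$$\text{all languages between }\mathit{Pad}\text{ and }L\text{ have the same prefixes.}\tag{1}$$

### 4.3 Punctured languages

Consider the plain words that are alike to those of $L$. Let $u$ be a prefix that can be continued in this class by either head of some lock. By sequentiality, the extensions of $u\mathsf h_0$ and those of $u\mathsf h_1$ form disjoint intervals of the class. One of them lies entirely before the other, and we say that $u$ *prefers* the corresponding head.

The preference is computable in polynomial time. Choose one extension of each kind, build an automaton for these two words, and compute the least counterexample to the empty hypothesis.

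For $x\in\{0,1\}^\lambda$, define a word $w_x=Ou_1\cdots u_\lambda C\in L$ as follows, starting from $S_1=S$.

- The word $u_i$ begins with $\mathsf d_{i,x_i}$. For each lock of that door in turn, in the setting $S_i$, it continues with the key whose head is preferred by the whole word so far.
- Let $y_i\in\{0,1\}^{3g}$ list the indices of these keys, and let $\beta_i$ list the hidden bits of these locks. Put $S_{i+1}=N(y_i\oplus\beta_i)$.

Different $x$ give different words $w_x$.

**Definition 7 (Puncturing).** The language $L_x$ consists of $\mathit{Pad}$ and the plain words of $L$ that begin with $Ou_1\cdots u_{i-1}\mathsf d_{i,1-x_i}$ for some $i$.

The *view* consists of $A$, $x$, the words $u_1,\dots,u_{\lambda-1}$, and, for every $i$, the part of $S_i$ belonging to door $1-x_i$.

The *secret keys* are the non-preferred keys of door $x_i$ in the setting $S_i$, for $i<\lambda$, together with all keys of door $x_\lambda$ in the setting $S_\lambda$. A word *reveals* a secret key if it contains that key at the positions where the lock is opened.

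**Lemma 3.**

1. *An automaton for $L_x$ can be computed from the view in polynomial time.*
2. *The least word of $L\setminus L_x$ is $w_x$.*
3. *Every word of $L\setminus L_x$ reveals a secret key.*

*Proof.* For the first claim, the automaton follows the word $Ou_1\cdots u_{\lambda-1}$ without permuting any register. After $Ou_1\cdots u_{i-1}$ it may read $\mathsf d_{i,1-x_i}$. It then installs the recorded setting on that door, and enters a copy of the state that $M(A,S)$ has after this door name. The transitions of $M(A,S)$ from there on do not depend on $S$.

At that point the two automata agree on the arrangement of this door and of all later levels. No other register is read by the rest of the main part. So they accept the same continuations without $\#$. The padding is added as before.

For the other claims, note that $w_x\in L\setminus L_x$, and that $w_x$ reveals keys of door $x_\lambda$. Let $v$ be another word of $L\setminus L_x$. It is accepted by the main part, which offers a choice only at door names and at heads. The first difference between $v$ and $w_x$ is not at a door name, since then $v$ would be in $L_x$. So it is at a head, and $v$ uses the non-preferred one. Hence $w_x\prec v$, and $v$ continues with the non-preferred key of that lock. ∎

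**Lemma 4.** *Choose $A$, $S$ and $x$ uniformly and independently. Let a randomised circuit of size $t$ receive the view and output at most $T$ words. The probability that one of them reveals a secret key is at most*
$$6g\lambda\,T\,(3/4)^\lambda+3\lambda\bigl(\mathrm{adv}_n(t\,n^{O(1)})+\eta\bigr).$$

*Proof.* For $1\le j\le\lambda$, let $E_j$ be the experiment in which $S_1,\dots,S_j$ are uniform and independent, and $S_{i+1}=N(y_i\oplus\beta_i)$ for $i\ge j$. The words $u_i$, the view and the secret keys are obtained from the $S_i$ as before. The experiment of the lemma is $E_1$.

We first compare $E_j$ with $E_{j+1}$. Consider the following data:

- the matrix $A$ and the string $x$;
- the keys of all locks on levels up to $j$;
- the settings of the doors $1-x_i$ for $i\le j$.

These data determine $u_1,\dots,u_j$ and $y_j$, because a preference depends only on the preceding word. Since keys do not depend on hidden bits, $\beta_j$ is uniform and independent of the data. Hence so is $y_j\oplus\beta_j$. The rest of the view and the remaining secret keys depend only on the data and on $S_{j+1}$.

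Thus one polynomial-time procedure samples the view and the secret keys of both experiments. It takes $A$ and three vectors, samples the remaining data, and truncates the vectors to obtain $S_{j+1}$. Three independent outputs of $G$ give $E_j$, and three uniform vectors give $E_{j+1}$. Since the procedure knows the secret keys, we can run the circuit and test whether it succeeds.

Replace the three vectors one at a time and apply Lemma 1. The success probabilities in $E_j$ and $E_{j+1}$ differ by at most $3(\mathrm{adv}_n(t\,n^{O(1)})+\eta)$.

It remains to bound the success probability in $E_\lambda$, where all settings are independent. Fix a lock of door $x_i$ on level $i$, and condition on all random choices except its vectors $p,p'$. The index $y$ of its preferred key is then fixed.

If $i<\lambda$, the view depends on $p,p'$ only through $K_y$. If $i=\lambda$, it does not depend on them at all. By Lemma 2, a given output word reveals a given secret key of this lock with probability at most $(3/4)^\lambda$. There are at most $6g\lambda$ secret keys, and a union bound completes the proof. ∎

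### 4.4 Hardness of learning

**Theorem 3.** *Assume LPN, and let the teacher follow an efficient sequential strategy.*

1. *No learner using membership and equivalence queries learns arity three in polynomial time.*
2. *No learner using only equivalence queries learns arity two in polynomial time.*

*Under subexponential LPN, both tasks need time at least $2^{s^\kappa}$ for some $\kappa>0$ and all large $s$. These claims remain true if the learner is told the whole target except for the permutation on one transition.*

*Proof.* Let the learner run for at most $T$ steps. Choose $A$, $S$ and $x$ uniformly, and give the learner $A$. This determines all of $M(A,S)$ except the permutation that installs $S$.

We compare two runs with the same random coins. In the *real* run the teacher's language is $L$. In the *simulated* run it is $L_x$. By Lemma 3(1) and the efficiency of the strategy, the simulated run can be computed from the view in time $(nT)^{O(1)}$.

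The real run does not depend on $x$, and it contains at most $T$ counterexamples. So $w_x$ is one of them with probability at most $T2^{-\lambda}$.

Suppose that the real run obtains "yes" and that $w_x$ is not among its counterexamples. Since $L\ne L_x$, the two runs receive different answers at some point. Consider the first query at which this happens.

- If it is a membership query, then by (1) the queried word lies in $L\setminus L_x$.
- If it is an equivalence query, let $\Lambda$ be the language of the hypothesis. By Lemma 3(2), the sets $\Lambda\triangle L$ and $\Lambda\triangle L_x$ coincide below $w_x$. As the answers differ, neither set has an element below $w_x$. Exactly one of them contains $w_x$, which is then its least element. This set is not $\Lambda\triangle L$, so the simulated answer is $w_x$.

In both cases, the membership queries and counterexamples of the simulated run include a word of $L\setminus L_x$. That word reveals a secret key, by Lemma 3(3). Lemma 4 now gives
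$$\Pr[\text{the real run obtains “yes”}]\le T2^{-\lambda}+6g\lambda T(3/4)^\lambda+3\lambda\bigl(\mathrm{adv}_n((nT)^{O(1)})+\eta\bigr).\tag{2}$$

For polynomial $T$, the right side tends to zero under LPN. Under subexponential LPN, it tends to zero for $T=2^{n^{\gamma'}}$ with $\gamma'>0$ small enough. Given $s$, take the largest $n$ with $s(n)\le s$. This proves the claims for arity three.

For arity two, replace each triple of a lock by a pair. Pass 1 swaps its registers when $p_j=1$, pass 2 does nothing, and pass 3 is unchanged. Each key now determines the other. However, each key alone is uniform among $2^\lambda$ words, and the first two claims of Lemma 2 still hold. So do parts 1 and 2 of Lemma 3.

Call only the keys of door $x_\lambda$ secret. Lemma 4 holds with the same proof, since the view in $E_\lambda$ is independent of these keys. Without membership queries, the word found above is always $w_x$, which reveals such a key. So (2) holds again. ∎

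**Remark.** The time of a learner is often allowed to depend polynomially on the longest counterexample received so far. For strategies that compare by length first, this does not help. Stop the learner when it receives "yes" or a counterexample longer than the words $w_x$. Until then it runs in time polynomial in $s$. The simulated answer to this last hypothesis would be $w_x$, so the two runs differ, and the proof bounds the probability of stopping.

The argument also applies without explicit binders. Consider deterministic register automata over an infinite alphabet of names, whose registers hold distinct names and whose transitions may permute and erase registers [4]. These present the deterministic orbit-finite automata for the equality symmetry, with no increase in the number of orbits or in the dimension [12]. Compare data words length-lexicographically, after numbering their names in order of first occurrence.

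**Corollary 1.** *Under LPN, these register automata cannot be learned in polynomial time from yes/no membership queries and least counterexamples, with hypotheses of the same kind.*

*Proof.* Replace $O$ by a word that lists all the names once, and omit $C$ and the padding. The construction and Lemmas 3 and 4 are unchanged. It remains to compute the simulated answers.

In the proof of Theorem 3, every counterexample up to the first difference between the runs is at most $w_x$. So only counterexamples of length at most $|w_x|$ are needed. Equivalence of these automata is decidable in polynomial time [4; 12, Theorem 5.1]. A counter restricts an automaton to words of a given length. It can also be restricted to a given prefix, up to renaming, by storing the names of that prefix and then entering the appropriate configuration. Polynomially many equivalence tests therefore find the least length, and then the least counterexample symbol by symbol. ∎

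**Opening a lock: an example.** Take $\lambda=2$, with heads $1,2$ and triples $3,4,5$ and $6,7,8$. Let $p=01$ and $p'=10$.

| Hidden bit | Registers | Bit seen on $K_0=1\,3\,8$ | Bit seen on $K_1=2\,5\,7$ |
|---|---|---|---|
| $\beta=0$ | $(1,2)\,(3,5,4)\,(8,7,6)$ | 0 | 1 |
| $\beta=1$ | $(2,1)\,(5,3,4)\,(7,8,6)$ | 1 | 0 |

A lexicographic teacher shows $1\,3\,8$ first in both cases. The automaton thus obtains the seed bit $\beta$, while the key says nothing about it.

A learner who knew the other key could change this seed bit, guess the effect on the next level, and test the guess with a membership query. But the other key may be any of $2\,4\,6$, $2\,4\,7$, $2\,5\,6$ and $2\,5\,7$. The teacher shows it in an accepted plain word only after the hypothesis is correct on all alike words that pass through $1\,3\,8$ at this point. By then the learner has had to learn the whole subtree that the seed bit was protecting.

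## 5 Conclusions

For nominal automata with polyadic binders, every fixed preference among counterexamples brings the number of queries down to linear. Under LPN, no efficient sequential preference brings the time down to polynomial once binders have arity three. This covers preferences by size and by number of fresh names, as proposed in [23], whenever they are efficient and break ties from left to right. By Theorem 2, an unconditional proof would show that $\mathrm P\ne\mathrm{NP}$.

Two questions remain. The first is arity two with membership queries, where the groups $\Gamma_\tau$ are abelian and one key of our lock gives away the other. The second concerns teachers outside our definitions: efficient orders that are not sequential, random counterexamples, and teachers who let the learner prescribe a prefix of the counterexample. The last kind would expose both keys of every lock, so it is a natural candidate for a teacher that does make learning efficient.
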